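# The Exact Approximation Threshold of the Generalized Maximum Coverage Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen and Katzir gave an $(\frac{e}{e-1}+\epsilon)$-approximation for the Generalized Maximum Coverage Problem (GMC). We give a deterministic polynomial-time algorithm whose ratio is
$$r(\gamma)=1+\frac{1}{e\,(1-e^{-1/\gamma})},$$
where $\gamma$ is the fraction of the budget that an optimal solution spends on bins. The algorithm does not need to know $\gamma$. The ratio is at most $\frac{e}{e-1}$ on every instance, with no $\epsilon$, and it is strictly smaller whenever $\gamma<1$. Unless P = NP, it is the best possible for every $\gamma\in(0,1]$. We also determine, up to an $\epsilon$, the best ratio when element weights are small compared with the budget. The degree of the polynomial in the main result is an absolute constant, but a very large one.

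**Keywords:** maximum coverage, approximation algorithms, hardness of approximation

## 1 Introduction

The subject of this paper is the *Generalized Maximum Coverage Problem* (GMC) of Cohen and Katzir [3]:

**Instance:** A set $\mathbb{B}$ of $n$ bins, a set $\mathbb{E}$ of $m$ elements, and a budget $L$. Opening bin $b$ costs a weight $W(b)\ge 0$, called its overhead. Assigning element $x$ to bin $b$ earns a profit $P(b,x)>0$ and costs a weight $W(b,x)\ge 0$.

**Objective:** A selection $S=(\beta,\eta,f)$ consists of open bins $\beta\subseteq\mathbb{B}$, elements $\eta\subseteq\mathbb{E}$, and a map $f:\eta\to\beta$. Its pairs are the pairs $(f(x),x)$. Writing $W(\beta)=\sum_{b\in\beta}W(b)$, we call $S$ feasible if $W(\beta)+\sum_{x\in\eta}W(f(x),x)\le L$. The goal is to maximize $P(S)=\sum_{x\in\eta}P(f(x),x)$ over the feasible selections.

We assume that the input numbers are integers and that $L>0$, since the case $L=0$ is trivial.

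Cohen and Katzir obtain the ratio $\frac{e}{e-1}+\epsilon$ from $(mn)^{O(1/\epsilon)}$ runs of a greedy procedure. To our knowledge, this is still the best ratio for the general problem. GMC contains Maximum Coverage, so no constant ratio below $\frac{e}{e-1}$ holds on all instances unless P = NP [5]. The ratio $\frac{e}{e-1}$ itself is known for Budgeted Maximum Coverage [9], and for the unit-profit case of GMC it appears in a recent preprint [13, Appendix G.8]. When all overheads are zero, GMC is the Multiple Choice Knapsack Problem (MCKP), which has an FPTAS [8].

A related problem is the maximization of a monotone submodular function under knapsack constraints. The ratio $\frac{e}{e-1}$ is attainable for one constraint [6, 7, 12], and a constant number of constraints is treated in [10]. These results do not apply directly to GMC, because the best profit obtainable from a set of bins within the budget is not submodular. A variant of GMC with submodular profits is studied in [2].

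GMC was introduced for OFDMA scheduling, where the overheads represent control information and the element weights represent data. It is therefore natural to ask what can be guaranteed when the overheads take only part of the budget. Define the *overhead share* of a feasible selection $S=(\beta,\eta,f)$ as $\gamma(S)=W(\beta)/L$. Put $h(t)=1-e^{-t}$. For $0<\gamma\le1$, let $t_\gamma\ge1$ be the solution of $\gamma t+(1-\gamma)h(t)=1$, and define
$$r(\gamma)=1+\frac{1}{e\,h(1/\gamma)},\qquad r_s(\gamma)=\frac{1}{h(t_\gamma)}.$$
With $r(0)=1+1/e$ and $r_s(0)=1$, both functions are continuous and increasing on $[0,1]$. Both equal $\frac{e}{e-1}$ at $\gamma=1$. We prove the following (see Figure 1).

- One deterministic polynomial-time algorithm earns at least $P(S^*)/r(\gamma(S^*))$ for every feasible selection $S^*$ (Theorem 1). In particular, it is an $\frac{e}{e-1}$-approximation.
- If every pair of $S^*$ weighs at most $\omega L$, where $\omega>0$ depends only on $\epsilon$, then the ratio $r_s(\gamma(S^*))+\epsilon$ is attainable (Theorem 2).
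- Unless P = NP, neither $r(\gamma)$ nor $r_s(\gamma)$ can be lowered by a constant for any $\gamma\in(0,1]$ (Theorem 3).

| Overhead share $\gamma$ | 1 | 0.75 | 0.5 | 0.25 | 0.1 |
|---|---|---|---|---|---|
| Ratio of [3], plus $\epsilon$ | 1.582 | 1.582 | 1.582 | 1.582 | 1.582 |
| $r(\gamma)$, with no $\epsilon$ | 1.582 | 1.500 | 1.425 | 1.375 | 1.368 |
| $r_s(\gamma)$, plus $\epsilon$, for small weights | 1.582 | 1.492 | 1.386 | 1.252 | 1.139 |

Figure 1: Approximation ratios for GMC, rounded to three decimals.

The main idea is to put a price $\lambda$ on element weight and to choose bins greedily by the reduced profits $P(b,x)-\lambda W(b,x)$. After spending $t$ times the overhead of $S^*$, such a rule has collected an $h(t)$ fraction of the reduced profit of $S^*$. If the budget runs out at this moment, the rest of it is filled with elements, each unit of whose weight is worth another $\lambda$. The resulting bound is concave in $t$. For the right price it equals $P(S^*)/r(\gamma)$ at both $t=1$ and $t=1/\gamma$.

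The difficulty is that the elements may exhaust the budget before $t=1$. We prevent this with a barrier that ties their weight to the reduced profit collected so far. The barrier costs only a constant times the reduced profit of one bin, and guessing a constant number of bins repays this cost.

Several of our tools are borrowed. Pricing a constraint is standard Lagrangian relaxation, and partial enumeration is used as in [3, 9, 12]. Setting aside the costliest unguessed items in the analysis follows [6]. Barrier functions were used for submodular maximization in [1], with a different potential. The lower bounds use the iteration argument of [5, 9].

Section 2 presents the greedy procedure, and Section 3 adds the enumeration and bounds the running time. Section 4 proves the two guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 A Greedy Procedure with a Barrier

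Fix a rational $\delta\in(0,\frac14]$, and write $y^+=\max(y,0)$. The procedure receives a few guesses, which we collect in a configuration.

**Definition 1 (configuration)** *A configuration consists of a feasible selection $S_0=(G,\eta_0,f_0)$, called the seed, and numbers $\lambda,c,B\ge0$ and $\tau,Q>0$. The reduced profit of a pair is $q(b,x)=P(b,x)-\lambda W(b,x)$. The pairs of the seed have total reduced profit $q_0$ and total weight $w_0$.*

*A bin $b$ is available if $b\in G$ or $W(b)\le c$. A pair $(b,x)$ is admissible if $b$ is available, $x\notin\eta_0$, $0<q(b,x)\le\tau$, and $W(b,x)\le B$. An admissible pair is light if $\lambda W(b,x)\le 2000\,q(b,x)$, and heavy otherwise.* ■

**Definition 2 (potential)** *Let $U$ be a set of available bins. An assignment $z$ on $U$ gives a number $z(b,x)\ge0$ to every admissible pair with $b\in U$, such that $\sum_b z(b,x)\le1$ for each $x$. Let*
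$$q(z)=\sum z(b,x)q(b,x),\qquad w(z)=\sum z(b,x)W(b,x),\qquad u(z)=\delta+\frac{q(z)}{Q}-\frac{w(z)}{B}.$$
*If $B=0$, all admissible pairs have weight $0$, and quotients by $B$ are read as $0$. Put $\sigma=400\tau/\delta^2$ and $\Lambda=2\sigma/\delta=800\tau/\delta^3$. The potential of $U$ is*
$$\Phi(U)=\max\Big\{\,q(z)-\frac{\sigma}{u(z)}\ :\ z\text{ is an assignment on }U,\ u(z)>0\Big\}.\qquad ■$$

The maximum is attained, because the assignments form a compact set and the objective tends to $-\infty$ as $u(z)$ tends to $0$.

In the procedure below, $q_x$ denotes the reduced profit of the current pair of element $x$, and $q_x=0$ if $x$ is unassigned.

***BarrierGreedy*():**

1. Let $U_0=G\cup\{b:W(b)=0\}$. As long as some available bin is outside $U_i$, let $U_{i+1}=U_i\cup\{b\}$, where $b$ is such a bin that maximizes $(\Phi(U_i\cup\{b\})-\Phi(U_i))/W(b)$.
2. For every $i$ with $W(U_i)+w_0\le L$, build a selection as follows.

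   (a) Find a basic optimal solution of the linear program that maximizes $q(z)$ over the assignments on $U_i$ with $w(z)\le L-W(U_i)-w_0$. Unassign every element that is not assigned integrally. Open the bins of $U_i$ and add the pairs of the seed.

   (b) Alternate the following two steps, starting with a pass.
   - *Pass.* For each element $x$ in turn, find its light pair $(b,x)$ of largest reduced profit with $b$ open. If there is one and $q(b,x)>q_x$, move $x$ to $b$.
   - *Opening.* Open the unopened available bin $b$ that maximizes $\sum_x(q(b,x)-q_x)^+/W(b)$, where the sum is over the light pairs of $b$.

   Stop when there is no bin to open, or just before the first move or opening that would exceed the budget.
3. Return the most profitable selection built in step 2.

The assignments form a product of simplices, one for each element, and the program in step 2(a) has one further constraint. A basic solution therefore lies on an edge or at a vertex of this product, so at most one element is fractional. Hence the rounding loses at most $\tau$ in reduced profit. All the selections built are feasible.

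We compare the procedure with a fixed integral assignment.

**Definition 3 (target)** *A target is an integral assignment $O$ on the available bins such that, with $R=q(O)$:*

1. *the pairs of $O$ in any one bin outside $G$ have total reduced profit at most $\tau$;*
2. *$w(O)\le B$;*
3. *either $R\le\tau$ or $Q\le R\le(1+\delta/100)Q$.*

*We denote by $R_G$ the reduced profit of $O$ in the bins of $G$, by $H$ the reduced profit of its heavy pairs, and by $A$ the total overhead of the bins outside $G$ that it uses.* ■

Fix a target $O$ for the rest of this section. Lemma 1 shows that $\Phi$ satisfies the usual greedy inequality, up to the additive error $\Lambda$.

**Lemma 1** *Let $U\supseteq G$ be a set of available bins, and let $z$ attain $\Phi(U)$. If $R\ge\Lambda$ and $q(z)\le R$, then*
$$\sum_b\big(\Phi(U\cup\{b\})-\Phi(U)\big)\ge R-\Lambda-\Phi(U),$$
*where the sum is over the bins outside $U$ that $O$ uses.*

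**Proof:** Put $u=u(z)$, $\theta=\sigma/u^2$ and $\nu=\delta/10$. Since $R\ge\Lambda>\tau$, we have $Q\le R\le1.01Q$. Together with $u>0$, this gives $u\le1.26$ and $w(z)/B\le1.26$. The empty assignment shows that $\Phi(U)\ge-\sigma/\delta=-\Lambda/2$, so $\sigma/u=q(z)-\Phi(U)\le\frac32R\le2Q$. Therefore
$$\frac1\theta+\frac1Q\le\frac{1.26\,u}{\sigma}+\frac{2u}{\sigma}=\frac{3.26\,u}{\sigma}.\tag{1}$$

The partial derivative of the objective with respect to the variable of a pair $(b,x)$, taken at $z$, is
$$\psi(b,x)=q(b,x)+\theta\Big(\frac{q(b,x)}{Q}-\frac{W(b,x)}{B}\Big).$$
Let $\psi_x=\sum_bz(b,x)\psi(b,x)$. Since $z$ is optimal, it does not help to shift $x$ slightly toward being unassigned or toward one bin of $U$. Hence $\psi_x\ge0$, and $\psi_x\ge\psi(b,x)$ for every admissible pair with $b\in U$.

Consider replacing the assignment of one element $x$ in $z$ by its assignment in $O$, which may be empty. Let $\Delta q_x$ and $\Delta u_x$ be the resulting changes in $q$ and $u$, and let $g_x=\Delta q_x+\theta\Delta u_x$. Then $g_x=\psi(b,x)-\psi_x$ if $O$ assigns $x$ to $b$, and $g_x=-\psi_x$ if $O$ leaves $x$ unassigned. In particular, $g_x\le0$ unless $O$ assigns $x$ to a bin outside $U$. Since $u(O)\ge\delta$,
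$$\sum_xg_x\ge R-q(z)+\theta(\delta-u),\qquad \sum_x|\Delta u_x|\le\frac{R+q(z)}{Q}+\frac{w(O)+w(z)}{B}\le5.\tag{2}$$

For a bin $b\notin U$ used by $O$, let $E_b$ be the set of elements that $O$ assigns to $b$ and that satisfy $g_x>\nu\theta|\Delta u_x|$. Put $\Delta=\sum_{x\in E_b}\Delta u_x$. Since $\psi_x\ge0$ and $b\notin G$,
$$\nu\theta|\Delta|\le\sum_{x\in E_b}g_x\le\sum_{x\in E_b}\psi(b,x)\le\tau\Big(1+\frac\theta Q\Big).$$
By (1), $|\Delta|\le3.26\,\tau u/(\nu\sigma)=0.815\,\nu u$. As $\nu\le\frac1{40}$, it follows that $u+\Delta>0$ and $|\Delta|\le\nu(u+\Delta)$.

Now move all the elements of $E_b$ to $b$. The identity $\frac\sigma u-\frac{\sigma}{u+\Delta}=\theta\Delta-\frac{\theta\Delta^2}{u+\Delta}$ gives
$$\Phi(U\cup\{b\})-\Phi(U)\ge\sum_{x\in E_b}g_x-\frac{\theta\Delta^2}{u+\Delta}\ge\sum_{x\in E_b}\big(g_x-\nu\theta|\Delta u_x|\big).$$
The sets $E_b$ are disjoint, and $g_x-\nu\theta|\Delta u_x|\le0$ for an element in none of them. By (2), the sum in the lemma is therefore at least
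$$R-q(z)-\theta u+\frac{\delta\theta}{2}=R-\Phi(U)-\sigma\Big(\frac2u-\frac{\delta}{2u^2}\Big).$$
The expression in parentheses is at most $2/\delta$ for every $u>0$, and $2\sigma/\delta=\Lambda$. ■

Lemma 2 describes the state of step 1 after it has spent $t$ times the overhead $A$. Up to the error $\Lambda$, it has an $h(t)$ fraction of the target's reduced profit and a bonus from the guessed bins. For this it needs only slightly more than an $h(t)$ fraction of the weight $B$.

**Lemma 2** *Let $t\ge1$ and $D=e^{-t}(R-\delta R_G/2)$. There are an index $i$ and an assignment $z$ on $U_i$ such that*
$$W(U_i)\le W(G)+tA+c,\qquad q(z)\ge R-D-\Lambda,\qquad w(z)\le\big(h(t)+\tfrac65\delta\big)B.$$

**Proof:** Put $Y=R-D-\Lambda$. If $Y\le0$, take $i=0$ and the empty assignment. Assume now that $Y>0$, so that $R>\Lambda$. Let $i$ be the first index with $W(U_i)\ge W(G)+tA$, or the last index if there is none. The first inequality holds because $W(U_0)=W(G)$ and every added bin weighs at most $c$.

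We claim that some assignment $z$ on $U_i$ has $u(z)>0$ and $q(z)\ge Y$. Suppose not. Then for every $j\le i$, the assignment attaining $\Phi(U_j)$ has reduced profit below $Y$. Thus Lemma 1 applies to $U_j$, and the deficit $d_j=R-\Lambda-\Phi(U_j)$ satisfies $d_j>D\ge0$.

By Lemma 1, $O$ then uses a bin outside $U_i$. Hence $A>0$ and $i$ is not the last index, so $W(U_i)-W(G)\ge tA$. Lemma 1 also shows that the bin $b$ added to $U_j$ gains at least $d_j/A$ per unit of overhead. Therefore
$$d_{j+1}\le d_j\,(1-W(b)/A)\le d_j\,e^{-W(b)/A}\qquad(j<i),$$
and $d_i\le e^{-t}d_0$.

To bound $d_0$, multiply the part of $O$ that lies in $G$ by $\delta/2$. This assignment has $u\ge\delta/2$, so $\Phi(U_0)\ge\delta R_G/2-\Lambda$. Thus $d_0\le R-\delta R_G/2$ and $d_i\le D$. This contradiction proves the claim.

Scale $z$ down until $q(z)=Y$. We still have $u(z)>0$, because $u$ is affine and is positive at the empty assignment. Hence $w(z)\le(\delta+Y/Q)B$. Finally,
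$$\frac YQ\le\frac{R-D}{Q}\le\Big(1+\frac{\delta}{100}\Big)\Big(h(t)+\frac{\delta}{2e}\Big)\le h(t)+\frac\delta5.\qquad ■$$

Lemma 3 accounts for the budget left to step 2(b). The part spent on bins shrinks the deficit exponentially, and almost all the rest is filled with elements.

**Lemma 3** *Let $\bar A>0$ satisfy $\bar A\ge A$. Suppose that step 2(b) starts from the bins $U_i$ and an assignment of reduced profit at least $R-E$, and ends with the assignment $z'$. (The seed is counted in neither assignment.) Then there is a $y\in[0,\infty]$ such that:*

1. *$q(z')\ge R-e^{-y'}E-h(y')H$ for every finite $y'\in[0,y]$;*
2. *if $y<\infty$, then $\lambda\,(w_0+w(z'))\ge\lambda\,(L-W(U_i)-y\bar A-c)-2000\tau$.*

**Proof:** Call $(R-H-\sum_{x\notin\eta_0}q_x)^+$ the deficit. It starts at no more than $(E-H)^+$ and never increases. After a completed pass, $q_x\ge q(b,x)$ for every light pair with $b$ open. The light pairs of $O$ have total reduced profit $R-H$. Hence the numerators in the opening step, summed over the unopened bins of $O$, are at least the deficit.

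These bins weigh at most $\bar A$ in total. So opening the chosen bin $b$ and completing the next pass multiplies the deficit by at most $e^{-W(b)/\bar A}$.

If the step ends because no bin is left, the deficit is $0$ and we take $y=\infty$. Otherwise, let $W(U_i)+y\bar A$ be the overhead at the end of the last completed pass, with $y=0$ if no pass was completed. In all cases,
$$R-q(z')\le\min\{E,\ H+e^{-y}(E-H)^+\}.$$
Part 1 follows from the second term if $E\ge H$, and from the first if $E<H$.

If $y<\infty$, some operation was refused because it would have raised the total weight above $L$. After that operation the overhead would have been at most $W(U_i)+y\bar A+c$. The weight of the elements would have grown by at most the weight of one light pair, and such a pair satisfies $\lambda W(b,x)\le2000\tau$. This proves part 2. ■

## 3 The Algorithm and Its Run-Time Complexity

The algorithm has two parameters, $\delta$ and a positive integer $K$. Let $M=10nK\,(L+\sum_{b,x}P(b,x))$. The *grid* consists of $0$ and the integer powers of $1+\frac{\delta}{100n}$ that lie in $[1/M,M]$. Every number in $[2/M,M/2]$ has a grid value on each side within a factor of $1+\frac{\delta}{100n}$.

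**Algorithm 1**

1. *Run BarrierGreedy() on every configuration in which the seed has at most $2K$ bins and at most $2K$ elements, $c$ is $0$ or the weight of a bin, and $\lambda,\tau,Q,B$ are grid values.*
2. *Use the FPTAS for MCKP [8] to find a $\frac43$-approximation of the best selection that opens only bins of weight $0$.*
3. *Return the most profitable selection found.*

There are $(mn+1)^{O(K)}$ seeds. The grid has $O(n\log M/\delta)$ values, each of polynomial bit length. Step 2 of *BarrierGreedy*() solves at most $n+1$ linear programs, and each is followed by at most $n+1$ passes.

It remains to implement step 1 of *BarrierGreedy*(). The points $(q(z),u(z))$ form a translated Minkowski sum of at most $m$ rational polygons, each with at most $n+1$ vertices. This is a polygon with $O(mn)$ edges, and it can be computed in polynomial time. The objective increases with $q$, so its maximum is on the boundary.

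On an edge $q=\alpha-\alpha'u$, the only candidate other than the endpoints is $u=\sqrt{\sigma/\alpha'}$, where the value is $\alpha-2\sqrt{\sigma\alpha'}$. Thus $\Phi(U)$ is a rational number minus the square root of a rational number. Each comparison involves at most three square roots, and can be decided exactly by repeated squaring.

For fixed $\delta$ and $K$, Algorithm 1 is therefore deterministic and runs in polynomial time.

## 4 The Performance Guarantee

Lemma 4 turns a feasible selection into a configuration with a target, provided that its large parts can be guessed.

**Lemma 4** *Let $S^*$ be feasible, and let $\lambda$ and $\tau\ge2/M$ be grid values. For an element $x$ of $S^*$, let $q^*_x$ be the positive part of the reduced profit of its pair. Let $G$ be a set of at most $2K$ bins of $S^*$, and let $F$ be a set of at most $2K$ elements that $S^*$ assigns to bins of $G$. Suppose that $q_x^*\le\tau$ for $x\notin F$, and that the values $q^*_x$ in each bin outside $G$ sum to at most $\tau$. Let $B'$ be the weight in $S^*$ of the elements outside $F$.*

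*Then Algorithm 1 examines a configuration with these $\lambda$, $\tau$ and $G$, whose seed assigns a subset of $F$ as $S^*$ does, and which has a target $O$ with*
$$W(G)+A+2c\le\gamma(S^*)L,\qquad w(O)\le B'\le B\le(1+\delta/100)B',$$
$$q_0+R\ge\sum_xq^*_x-2\tau,\qquad q_0+R_G=\sum_{x\text{ assigned to }G}q^*_x,\qquad q_0\ge0.$$

**Proof:** The seed opens $G$ and contains the pairs of the elements $x\in F$ with $q_x^*>0$. Discard the two bins of $S^*$ outside $G$ with the largest overheads, and let $c$ be the smaller of these two overheads. If $S^*$ has fewer than two bins outside $G$, discard all of them and let $c=0$.

Let $O$ consist of the pairs of $S^*$ with $x\notin F$ and $q^*_x>0$ whose bins were not discarded. The discarded bins account for at most $2\tau$ of $\sum_xq_x^*$. Let $B$ be the integer $B'$ rounded up to the grid. If $R>\tau$, let $Q$ be $R$ rounded down to the grid, and otherwise let $Q=1$. All pairs of $O$ are admissible, $O$ is a target, and the stated relations hold by construction. ■

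**Theorem 1** *With $\delta=\frac14$ and $K=10^9$, Algorithm 1 runs in polynomial time and returns a feasible selection $S$ such that $P(S)\ge P(S^*)/r(\gamma(S^*))$ for every feasible selection $S^*$. In particular, it is an $\frac{e}{e-1}$-approximation for GMC.*

**Proof:** Let $\gamma=\gamma(S^*)$, and assume that $P(S^*)>0$. If $\gamma=0$, step 2 of Algorithm 1 suffices, since $\frac43<r(0)$.

For $\gamma>0$, choose units in which $P(S^*)=1$ and the overhead of $S^*$ is $1$. Then $L=1+\ell$, where $\ell=1/\gamma-1$, and the elements of $S^*$ weigh at most $\ell$ in total. Define
$$\mu=\min(1,\ell),\qquad\kappa=\frac{1}{1+h(\ell)/e},\qquad\lambda_0=\frac{\kappa}{e}\cdot\frac{h(\ell)}{\ell},$$
where $h(\ell)/\ell=1$ if $\ell=0$. Note that $0.73<\kappa\le1$ and $h(1)\mu\le h(\ell)\le\mu$. Direct substitution gives
$$1-\lambda_0\ell=\kappa,\qquad\kappa h(1+\ell)=\kappa h(1)+\lambda_0\ell=\frac1{r(\gamma)},\qquad\frac\mu6\le\lambda_0\ell\le0.37\mu.\tag{3}$$

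*Choosing the configuration.* Let $p_x$ and $w_x$ be the profit and weight of element $x$ in $S^*$, and let $a_x=(p_x-\lambda_0w_x)^+$. The *load* of a bin is the sum of $a_x$ over its elements. Let $G_1$ be the $K$ bins of $S^*$ with the largest loads, or all its bins if there are fewer. Let $\Gamma$ be their total load. Since $\sum_xa_x\ge\kappa$, we have $\kappa/n\le\Gamma\le1$. Every other bin has load at most $\Gamma/K$.

Let $G$ consist of $G_1$ and the bins whose elements weigh more than $\ell/K$ in total. Let $F$ consist of the elements with $a_x>\Gamma/K$ or $w_x>\ell/K$. Then $|G|,|F|\le2K$, and all elements of $F$ lie in bins of $G$. Let $B'$ be the weight of the elements outside $F$. Put $\rho=B'/\ell\in[0,1]$, with $\rho=0$ if $\ell=0$. All gains and losses below are measured against
$$Z=\Gamma+\mu^2\rho.$$

Choose a grid value $\lambda=(1-\xi)\lambda_0$ with
$$\frac{\Gamma+\mu\rho}{200}\le\xi\le\frac{\Gamma+\mu\rho}{100}.$$
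Such a value exists. The endpoints of the permitted interval for $\lambda$ have ratio at least $1+\Gamma/200\ge1+\frac1{400n}$, and in the original units the interval lies in $[\frac1{4L},P(S^*)]$. Put $X=\xi\lambda_0\ell$. By (3),
$$\frac{\mu\Gamma+\mu^2\rho}{1200}\le X\le0.0037Z.\tag{4}$$
Let $\tau$ be $(\Gamma+X)/K$ rounded up to the grid. In the original units this number lies in $[2/M,M/2]$, so $\tau\le1.01Z/K$.

At the price $\lambda$ we have $a_x\le q_x^*\le a_x+\xi\lambda_0w_x$. Hence an element outside $F$, or a bin outside $G$, contributes at most $(\Gamma+X)/K\le\tau$ to $\sum_xq^*_x$. Also $\sum_xq_x^*\ge1-\lambda\ell=\kappa+X$. Lemma 4 therefore provides a configuration and a target with
$$W(G)+A+2c\le1,\qquad q_0+R\ge\kappa+X-2\tau,\qquad q_0+R_G\ge\Gamma.\tag{5}$$

*The profit of this run.* Let $s_1=\mu\rho/40$, so that $s_1\le\frac1{40}$ and $s_1\le B'/40\le\ell$. Apply Lemma 2 with $t=1+s_1$. It yields $U_i$ and $z$ with
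$$W(U_i)\le1+s_1-c,\qquad w(z)\le(h(1.025)+0.3)B\le0.95B'.$$
Since $w_0\le\ell-B'$, we get $W(U_i)+w_0+w(z)\le L$. Thus step 2 treats the index $i$, and $z$ is feasible for its linear program. Step 2(b) then starts with reduced profit at least $R-E$, where
$$E=e^{-1-s_1}(R-R_G/8)+\Lambda+\tau.$$

Apply Lemma 3 with $\bar A=1$, and put $s=\min(s_1+y,\ell)$. Part 1, with $y'=s-s_1$ and $h(y')\le\mu$, gives
$$q(z')\ge R-e^{-1-s}(R-R_G/8)-\Lambda-\tau-\mu H.$$
We also have $\lambda(w_0+w(z'))\ge\lambda(\ell-s)-2000\tau$. This is trivial if $s=\ell$, and follows from part 2 otherwise.

The profit of the resulting selection is $q_0+q(z')+\lambda(w_0+w(z'))$. Moreover,
$$q_0+R-e^{-1-s}(R-R_G/8)=h(1+s)(q_0+R)+e^{-1-s}(q_0+R_G/8).$$
Using (5) and $q_0\ge0$, we obtain
$$P(S)\ge V(s)-(\mu H+\Lambda+2003\tau),\tag{6}$$
where
$$V(s)=h(1+s)(\kappa+X)+e^{-1-s}\,\frac\Gamma8+\lambda(\ell-s).$$

*The loss in (6).* By the definition of heavy pairs, $H\le\lambda B'/2000\le0.37\mu\rho/2000$. Also $\Lambda=51200\tau$. Hence
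$$\mu H+\Lambda+2003\tau\le0.000185Z+\frac{53203\cdot1.01\,Z}{10^9}<\frac{Z}{2000}.\tag{7}$$

*The gain in (6).* We show that $V(s)\ge1/r(\gamma)+Z/2000$ on $[s_1,\ell]$. The function $V$ is concave, because $\kappa+X>\Gamma/8$. It is therefore enough to check the two endpoints.

At $s=\ell$, (3) and (4) give
$$V(\ell)-\frac1{r(\gamma)}=h(1+\ell)X+e^{-1-\ell}\,\frac\Gamma8\ge\frac{\mu\Gamma+\mu^2\rho}{2000}+e^{-1-\ell}\,\frac\Gamma8.$$
If $\ell\ge1$, the first term on the right equals $Z/2000$. If $\ell<1$, the second term exceeds $\Gamma/2000$, so the sum is again at least $Z/2000$.

At $s=s_1$, we use $h(1+s_1)=h(1)+h(s_1)/e$, $\lambda\ell=\lambda_0\ell-X$, $\lambda\le\lambda_0$ and $e^{-1-s_1}\ge\frac13$. Together with (3), these give
$$V(s_1)-\frac1{r(\gamma)}\ge\frac\kappa e\Big(h(s_1)-s_1\frac{h(\ell)}{\ell}\Big)+\frac\Gamma{24}-\frac Xe.$$
We have $h(\ell)/\ell\le1-\mu/3$. For $\ell\le1$ this follows from $h(\ell)\le\ell-\ell^2/2+\ell^3/6$, and for $\ell\ge1$ from $h(\ell)/\ell\le h(1)<\frac23$. Since $h(s_1)\ge s_1-s_1^2/2$, the expression in parentheses is at least
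$$s_1\Big(\frac\mu3-\frac\mu{80}\Big)\ge0.008\,\mu^2\rho.$$
As $\kappa/e>0.26$, (4) yields
$$V(s_1)-\frac1{r(\gamma)}\ge0.002\,\mu^2\rho+\frac{\Gamma}{24}-0.0014Z\ge0.0006Z>\frac{Z}{2000}.$$

By (6) and (7), $P(S)\ge1/r(\gamma)$. The running time was bounded in Section 3, and $r(\gamma)\le r(1)=\frac e{e-1}$. ■

When element weights are small, the guessed elements take up almost none of the budget. Lemma 2 alone then gives the ratio $r_s$.

**Theorem 2** *For every $\epsilon>0$ there are $\omega>0$, $\delta$ and $K$ for which Algorithm 1 runs in polynomial time and returns a feasible selection $S$ with the following property. For every feasible $S^*$ whose pairs weigh at most $\omega L$ each, $P(S)\ge P(S^*)/(r_s(\gamma(S^*))+\epsilon)$.*

**Proof:** Take $\delta\le\frac1{10}$, $K=\lceil1000/\delta^4\rceil$ and $\omega=\delta/K$. Assume that $P(S^*)>0$, and choose the unit of profit so that $P(S^*)=1$. Let $\gamma=\gamma(S^*)$ and $\varphi=1/r_s(\gamma)$.

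Apply Lemma 4 with $\lambda=0$ and with $\tau$ equal to $1/K$ rounded up to the grid. Let $G$ be the $K$ most profitable bins of $S^*$ (all of them if there are fewer), and let $F$ be its elements of profit above $1/K$. The hypotheses of the lemma hold, and $w_0\le K\omega L=\delta L$.

Let $t$ be the least number such that $t\ge1$ and $h(t)\ge\varphi-3\delta$. Lemma 2 yields $U_i$ and $z$ with
$$W(U_i)+w_0+w(z)\le t\gamma L+w_0+(h(t)+2\delta)B'.$$
We claim that the right side is at most $L$. If $t=1$, this follows from $h(1)+2\delta\le1$ and $w_0+B'\le(1-\gamma)L$.

If $t>1$, then $h(t)=\varphi-3\delta$, and we have $\gamma t+(1-\gamma)h(t)\le1-3\delta$. This is immediate for $\gamma=0$. For $\gamma>0$ it holds because $h'\le1$ implies $t\le t_\gamma-3\delta$. The claim now follows from $w_0\le\delta L$ and $B'\le(1-\gamma)L$.

Thus $z$ is feasible in step 2(a). Since $\lambda=0$, step 2(b) never lowers the profit, and so
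$$P(S)\ge q_0+h(t)R-\Lambda-\tau\ge h(t)-\Lambda-3\tau\ge\varphi-4\delta.$$
As $\varphi\ge h(1)$, a small enough $\delta$, depending only on $\epsilon$, completes the proof. ■

## 5 Matching Lower Bounds

We use the following theorem of Dinur and Steurer [4], which builds on [5, 11]. For every $\alpha>0$, it is NP-hard to approximate Set Cover on $N$ points within a factor of $(1-\alpha)\ln N$. Lemma 5 puts this in the form that we need.

**Lemma 5** *Let $\zeta>0$ and $T\ge1$ be constants. Suppose that a polynomial-time procedure receives an integer $k$ and a set system whose $N$ points can be covered by $k$ sets. Suppose that it always returns, for some $t\in[1,T]$, at most $tk$ sets that cover at least $(h(t)+\zeta)N$ points. Then P = NP.*

**Proof:** Let $k$ be the size of a minimum cover, and apply the procedure repeatedly to the uncovered points. Each round multiplies their number by at most $e^{-t}-\zeta\le e^{-t-\zeta}\le e^{-(1+\zeta/T)t}$. At least one point is uncovered before the last round. Hence the total number of sets used is at most
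$$k\Big(T+\frac{\ln N}{1+\zeta/T}\Big).$$
For some constant $\alpha>0$ and all large $N$, this is at most $(1-\alpha)k\ln N$. Instances with bounded $N$ can be solved exactly. Since $k$ is unknown, we try all its values and abandon any run that exceeds the time bound or makes no progress. ■

**Theorem 3** *Fix $\gamma\in(0,1]$ and $\epsilon,\omega>0$. Unless P = NP, no polynomial-time algorithm achieves*

1. *the ratio $r(\gamma)-\epsilon$ on the instances that have an optimal selection of overhead share at most $\gamma$; or*
2. *the ratio $r_s(\gamma)-\epsilon$ on the instances that have an optimal selection of overhead share at most $\gamma$ whose pairs weigh at most $\omega L$ each.*

**Proof:** We may assume that $\epsilon$ is small. By continuity, after decreasing $\gamma$ slightly and halving $\epsilon$, we may also assume that $\gamma$ is rational and less than $1$. Put $T=1/\gamma$ and $\ell=T-1$.

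Consider a set system whose $N$ points can be covered by $k$ sets. Create a bin of weight $1$ for each set and an element of profit $1$ for each point, and let $L=Tk$. Every pair whose weight is not specified below has weight $L+1$ and cannot be used. All numbers are rational and can be scaled to integers.

For part 1, a point has weight $0$ in the sets that contain it. Add one bin of weight $0$, and one element $x_0$ that has weight $\ell k$ and profit $pN$ in this bin. Here $p>0$ is a rational constant. A cover together with $x_0$ is an optimal selection. Its profit is $(1+p)N$ and its overhead share is at most $\gamma$.

For $p=h(\ell)/e$ we would have $(1+p)/r(\gamma)=h(T)=h(1)+p$. Hence, for a rational $p$ close enough to this value, there is a $\zeta>0$ with
$$\frac{1+p}{r(\gamma)-\epsilon}\ge\max\{h(T),\ h(1)+p\}+\zeta.$$
Consider the output of an algorithm with ratio $r(\gamma)-\epsilon$. If it contains $x_0$, it uses at most $k$ sets, and they cover at least $(h(1)+\zeta)N$ points. Otherwise it uses at most $Tk$ sets, and they cover at least $(h(T)+\zeta)N$ points. Lemma 5 now gives P = NP.

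For part 2, first replace each point by $\lceil1/\omega\rceil$ copies, and let $N$ be the new number of points. This does not change the fraction covered by any family of sets. A point now has weight $\ell k/N\le\omega L$ in the sets that contain it, and there is no extra element. A cover is an optimal selection, with profit $N$ and overhead share at most $\gamma$.

An algorithm with ratio $r_s(\gamma)-\epsilon$ assigns at least $(h(t_\gamma)+\zeta)N$ points, for a constant $\zeta>0$. If it opens $j$ bins, feasibility gives $\gamma j/k+(1-\gamma)h(t_\gamma)\le1$, that is, $j\le t_\gamma k$. Since $1\le t_\gamma\le T$, Lemma 5 applies again. ■

## 6 Conclusions and Open Problems

GMC has a deterministic polynomial-time $\frac e{e-1}$-approximation, and the same algorithm attains the ratio $r(\gamma)$ for all overhead shares at once. Unless P = NP, this is optimal for every $\gamma\in(0,1]$. The threshold jumps at zero: an FPTAS exists when an optimal selection has no overhead, while every fixed positive share forces a ratio above $1+1/e$. By Theorem 2, the jump is caused by elements of large weight.

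The enumeration in Theorem 1 makes the algorithm impractical, and we have not tried to optimize its constants. It remains open whether the ratio $r(\gamma)$, or even exactly $\frac{e}{e-1}$, can be reached in time bounded by a polynomial of small degree. It would also be interesting to find the corresponding threshold for the extension of GMC to several budgets described in [3].
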